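\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Card}{Card}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Finite Length of Algorithms Based on Unions of Nonexpansive Maps without a Common Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A. J. Zaslavski (2023) proved that all orbits of a finite union of paracontractions converge, provided that bounded sets are relatively compact and the operators have a common fixed point. We strengthen the conclusion to finite length and dispense with the common fixed point. Under hypotheses weaker than his, all orbits have finite length in one complete metric which induces the original topology. In Euclidean space we give, for a wide class of orbits, a necessary and sufficient condition for the Euclidean length to be bounded by a multiple of the diameter. It yields global convergence when each operator merely has a fixed point of its own, with no boundedness, coercivity or Kurdyka--\L ojasiewicz assumption. We also treat Krasnosel'ski--Mann iterations, including those of the forward-backward and Douglas--Rachford operators of min-convex functions.
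\end{abstract}

\section{Introduction}

Many algorithms for nonconvex feasibility and optimization problems apply at each step one of finitely many nonexpansive operators, selected according to the current point. Building on work of Bauschke and Noll \cite{BN}, Tam \cite{Tam} proved that such algorithms converge locally near strong fixed points. Dao and Tam \cite{DT} did the same for Krasnosel'ski--Mann iterations and for splitting methods applied to min-convex functions, that is, minima of finitely many convex functions. Zaslavski \cite{Z} obtained convergence from every starting point, in a metric space, when all the operators have a common fixed point. For arbitrary products of finitely many paracontractions in $\R^d$, convergence goes back to Elsner, Koltracht and Neumann \cite{EKN}.

A common fixed point seldom exists in the applications of \cite{DT}. For the forward-backward method applied to $f+\min_i g_i$, it would have to minimize all the functions $f+g_i$ at once. Alcantara and Lee \cite{AL} replaced it with a Lyapunov function. They obtain a cluster point from coercivity, and convergence when the operator is single-valued at that point.

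Finite length of the orbits is known in several situations: for finite paracontracting sets of matrices \cite{VEB}, for projections onto subspaces and polyhedral cones \cite{GT,BT}, and for bounded descent sequences under the Kurdyka--\L ojasiewicz inequality \cite{ABS}. It also holds for bounded self-contracted curves in finite dimension \cite{MP,DDDL,ST}. B\"ohm and Daniilidis \cite{BD} deduced from this a length bound for the convex forward-backward method which depends only on the dimension and on the distance to the solutions. Their argument concerns a single operator. The orbits of a union need not be self-contracted.

We improve the main result of \cite{Z} in two stages. Theorem 2.1 contains it and shows that, after a change of metric, all orbits have finite length. Theorem 2.2, our principal result, concerns the Euclidean length. It needs no common fixed point and no Lyapunov or objective function, and boundedness of the orbit is part of its conclusion. It rests on an extension of the length bound for self-contracted sequences to paths in which a step is compared only with the later steps of the same operator. Theorem 2.3 gives a condition on the operators under which Theorem 2.2 applies to all orbits. Section 6 contains the results on Krasnosel'ski--Mann iterations and the applications.

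\section{Finite length of iterates}

Let $C$ be a nonempty closed subset of a metric space $(X,\rho)$, let $\theta\in C$, and let $B(x,r)$ denote the closed ball. We are given continuous operators $T_1,\dots,T_m:C\to C$ and nonempty sets $\phi(x)\subset\{1,\dots,m\}$, $x\in C$. Put
\[
T(x)=\{T_i(x):\ i\in\phi(x)\},\qquad F(T)=\{x\in C:\ x\in T(x)\}.
\]
The following assumptions are in force throughout.

\medskip
(A1) Closed bounded subsets of $C$ are compact.

(A2) $\rho(z,T_i(x))\le\rho(z,x)$ for all $i$, all $z\in\Fix(T_i)$ and all $x\in C$.

(A3) Every $x\in C$ has a neighborhood $U$ in $C$ such that $\phi(y)\subset\phi(x)$ for all $y\in U$.

\medskip
In \cite{Z} it is assumed in addition that the inequality in (A2) is strict for $x\notin\Fix(T_i)$ and that $\bigcap_i\Fix(T_i)\ne\emptyset$.

An \emph{orbit} is a sequence $\{x_t\}_{t=0}^\infty\subset C$ together with indices $i_t\in\phi(x_t)$ such that $x_{t+1}=T_{i_t}(x_t)$. If an orbit converges to $x_*$, then for all large $t$,
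\[
\phi(x_t)\subset\phi(x_*),\quad\text{and}\quad T_i(x_*)=x_*\ \text{ whenever }x_{t+1}=T_i(x_t). \tag{1}
\]
The inclusion follows from (A3). The equality holds because, by continuity, $T_i(x_*)=x_*$ if $x_{t+1}=T_i(x_t)$ infinitely often. In particular $x_*\in F(T)$. Convergence together with (1) is the conclusion of \cite[Theorem 2.2]{Z}.

Our first result uses a coercive Lyapunov function, an idea taken from \cite{AL}.

\medskip
(A4) There is a continuous $V:C\to[0,\infty)$ with bounded sublevel sets such that $V(T_i(x))<V(x)$ whenever $i\in\phi(x)$ and $T_i(x)\neq x$.

\medskip
Under the hypotheses of \cite{Z}, (A4) holds with $V=\rho(\cdot,z)$, where $z$ is a common fixed point. The next theorem is proved in Section 4.

\begin{theorem}
Assume (A4). Then there are a complete metric $\sigma$ on $C$, inducing the same topology as $\rho$, and a continuous function $W$ with $V\le W\le V+1$, such that
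\[
\sigma(x,y)\le W(x)-W(y)\quad\text{for all }x\in C,\ y\in T(x). \tag{2}
\]
Every orbit satisfies $\sum_t\sigma(x_t,x_{t+1})\le V(x_0)+1$, converges, and satisfies (1).

Moreover, for all $M,\epsilon>0$ there is $N$ with the following property. If an orbit starts in $B(\theta,M)$, if $s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k$, and if $\rho(x_{s_j},x_{t_j})\ge\epsilon$ for all $j$, then $k\le N$.
\end{theorem}

Inequality (2) is of Caristi's type \cite{Car}. The bound on the number of large steps in \cite[Theorem 2.1]{Z} is the case $t_j=s_j+1$ of the last assertion.

A familiar example shows that $\sigma$ cannot be replaced by $\rho$ (compare \cite{BT}). Project alternately onto $\{(a,c):c\ge a^2\}$ and onto the horizontal axis of $\R^2$, starting at $(1,0)$. The successive points $(a_k,0)$ satisfy $a_k=a_{k+1}(1+2a_{k+1}^2)$ and tend to $0$. Hence $\sum a_k^2=\infty$, and the orbit has infinite Euclidean length.

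For the rest of this section $X=\R^d$ with the Euclidean norm. For a sequence $\{x_t\}$ and integers $u\le v$ write
\[
\Delta_t=x_{t+1}-x_t,\qquad \ell_t=\|\Delta_t\|,
\]
\[
\len(u,v)=\sum_{t=u}^{v-1}\ell_t,\qquad \diam(u,v)=\diam\{x_u,\dots,x_v\}.
\]
Let $b\ge1$. We call an orbit \emph{$b$-directed} if, for all $t<s$ with $i_t=i_s$,
\[
\langle\Delta_t,x_s-x_t\rangle+b\ell_t\ell_s\ \ge\ \min\Big\{\frac{\ell_t^2}{2},\ \frac1b\sum_{j=t}^{s-1}\ell_j^2\Big\}. \tag{3}
\]
Nothing is required when $i_t\ne i_s$. The next two theorems do not use (A4). They are proved in Section 5.

\begin{theorem}
For a $b$-directed orbit in $\R^d$ the following are equivalent.

(i) There is a function $Q:(0,1)\to[0,\infty)$ such that for all $u<v$ and all $\epsilon\in(0,1)$,
\[
\Card\{t:\ u\le t<v,\ \ell_t>\epsilon\diam(u,v)\}\le Q(\epsilon). \tag{4}
\]

(ii) There is a constant $K$ such that for all $u<v$,
\[
\len(u,v)\le K\diam(u,v). \tag{5}
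\]

If (i) holds, then $K$ can be chosen to depend only on $d,m,b$ and $Q$. If in addition each $T_i$ has a fixed point, then
\[
\sum_{t=0}^\infty\|x_{t+1}-x_t\|\le 8K^2\max_{1\le i\le m}\rho(x_0,\Fix(T_i)), \tag{6}
\]
so that the orbit converges and satisfies (1).
\end{theorem}

Condition (i) is a scale-invariant form of the conclusion of \cite[Theorem 2.1]{Z}. The function $Q$ may grow arbitrarily fast as $\epsilon\to0$. Here are two sources of directed orbits.

\medskip
(R1) Suppose that each $T_i$ has a fixed point and that $\rho(x,\Fix(T_i))\le b\|x-T_i(x)\|$ on $C$. Then every orbit is $b$-directed, whatever $\phi$ is. Indeed, let $z$ be a fixed point of $T_{i_s}$ nearest to $x_s$. Then $\|z-x_s\|\le b\ell_s$, and (A2) gives $\langle\Delta_t,z-x_t\rangle\ge\ell_t^2/2$.

This covers projections, in any order, onto $m$ closed convex sets which need not intersect. For such an orbit, an estimate $\sum_{t=u}^{v-1}\ell_t^p\le c\,\diam(u,v)^p$ for all $u<v$, with any finite $p>1$, implies an estimate of the same form with $p=1$. The example above shows that (i) is not automatic.

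\medskip
(R2) Suppose that
\[
\|x_{t+1}-x_s\|\le\|x_t-x_s\|\quad\text{for all }t<s\text{ with }i_t=i_s. \tag{7}
\]
Equivalently, $\langle\Delta_t,x_s-x_t\rangle\ge\ell_t^2/2$. So (3) holds with $b=1$, and $\|x_s-x_t\|\ge\ell_t/2$. Thus the points $x_t$ counted in (4) which share an index $i_t$ are $\frac\epsilon2\diam(u,v)$-separated. Comparing volumes gives (4) with $Q(\epsilon)=m(1+4/\epsilon)^d$. Hence (7) alone implies (5) with $K=K(d,m)$. For $m=1$ this is the length bound for self-contracted sequences \cite{DDDL}.

\medskip
A third source is the following assumption on the operators.

\medskip
(A5) There are $\beta\ge1$ and functions $V_1,\dots,V_m:C\to\R$ such that
\[
V_j(y)\le V_i(x)-\beta^{-1}\|y-x\|^2 \tag{8}
\]
whenever $i\in\phi(x)$, $y=T_i(x)$ and $j\in\phi(y)$, and
\[
V_i(x)-V_i(y)\le\langle T_i(x)-x,y-x\rangle+\beta\|T_i(x)-x\|\,\|T_i(y)-y\| \tag{9}
\]
whenever $i\in\phi(x)\cap\phi(y)$.

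\begin{theorem}
Assume (A5). Then every orbit satisfies (5) with a constant $K$ depending only on $d,m$ and $\beta$. If each $T_i$ has a fixed point, then every orbit satisfies (6), converges, and satisfies (1).
\end{theorem}

Theorems 2.2 and 2.3 are Euclidean statements, and their hypotheses are not implied by those of \cite{Z}. We make no attempt to find the best constant $K$.

\section{An auxiliary result}

No operators appear in this section. Fix $d$, a number $b\ge1$ and a function $Q$. A \emph{path} consists of points $x_0,\dots,x_n\in\R^d$ and labels $i_0,\dots,i_{n-1}$. It is \emph{admissible} if (3) holds for all $t<s<n$ with $i_t=i_s$, and (4) holds for all $u<v\le n$ and all $\epsilon\in(0,1)$. The \emph{piece} $[u,v]$ is the path $x_u,\dots,x_v$ with its labels. Pieces and dilates of admissible paths are admissible.

\begin{proposition}
For every $m$ there is $K\ge1$, depending only on $d,m,b,Q$, such that $\len(0,n)\le K\diam(0,n)$ for every admissible path with at most $m$ different labels.
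\end{proposition}

We shall show that a path which is very long compared with its diameter has a long piece whose steps are, on average, almost orthogonal to some direction. Repeating this at smaller and smaller scales exhausts the $d$ dimensions. Bounding the length by excluding large configurations with almost right angles is close in spirit to the treatment of self-contracted curves in \cite{LOZ}.

We use induction on $m$. For $m=0$ there are no steps and $K=1$ will do. Let $m\ge1$, and let $K'\ge1$ be the constant for $m-1$. Below, all paths are admissible and have labels in $\{1,\dots,m\}$. All constants may depend on $d,m,b,Q$, but not on the path.

For $y\in\R^d$ put
\[
G_t(y)=\|x_{t+1}-y\|^2-\|x_t-y\|^2=\ell_t^2-2\langle\Delta_t,y-x_t\rangle. \tag{10}
\]
Suppose that
\[
t<s,\qquad i_t=i_s,\qquad \|x_s-y\|+b\ell_s\le\delta. \tag{11}
\]
Then $\langle\Delta_t,y-x_t\rangle+\delta\ell_t$ is at least the minimum in (3). That minimum is nonnegative, so
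\[
G_t(y)\le\ell_t^2+2\delta\ell_t. \tag{12}
\]
Distinguishing which term is the minimum, and using $\ell_t^2\le\sum_{j=t}^{s-1}\ell_j^2$ in the second case, we also get
\[
G_t(y)\le2\delta\ell_t\qquad\text{or}\qquad\sum_{j=t}^{s-1}\ell_j^2\le b^2(\|x_t-y\|+\delta)^2. \tag{13}
\]
If $\diam(u,v)\le2$ and $\delta\in(0,1)$, then by (4) at most $Q(\delta/2)$ steps of $[u,v]$ are longer than $\delta$. Hence
\[
\sum_{t=u}^{v-1}\ell_t^2\le\delta\len(u,v)+4Q(\delta/2). \tag{14}
\]

\begin{lemma}
For all $\eta,\epsilon\in(0,1)$ there is $N$ such that every path of diameter at most $2$ and length at least $N$ has a piece $[u,v]$ with $\eta\le\len(u,v)\le2\eta$ and $\diam(u,v)\le\epsilon$.
\end{lemma}

\begin{proof}
Let $\delta\in(0,\eta)$, to be fixed at the end. Partition $\{x_0,\dots,x_n\}$ into at most $P$ cells of diameter at most $\delta$, where $P$ depends only on $d$ and $\delta$. Call step $t$ \emph{short} if $\ell_t\le\delta$. Its \emph{type} is the pair formed by $i_t$ and the cell of $x_t$. Call a step \emph{exceptional} if it is not short, or if it is the last short step of its type.

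There are at most $J=Q(\delta/2)+mP$ exceptional steps, of total length at most $2J$. The other steps form at most $J+1$ runs of consecutive steps. Take $N=3J+1$. Then one of these runs has length at least $1$. Let $[u,v]$ be its shortest initial piece of length at least $\eta$. Then $\len(u,v)\le\eta+\delta\le2\eta$. For every step of $[u,v]$, the last short step $s$ of the same type satisfies $s\ge v$.

Let $u=u_1<\dots<u_k$, where $k\le m$, be the steps at which a label appears for the first time in $[u,v]$. Put $u_{k+1}=v$ and
\[
r_j=\max\{\|x_t-x_u\|:\ u\le t\le u_j\}.
\]
If $u\le t<u_{j+1}$, then step $t$ has the label of one of the steps $u_1,\dots,u_j$. So there is $s\ge v$ with $i_s=i_t$ and $\|x_s-x_u\|+b\ell_s\le r_j+2b\delta$. By (12), $G_t(x_u)\le(2r_j+5b\delta)\ell_t$. Summing and using $\len(u,v)\le2$, we get
\[
r_1=0,\qquad r_{j+1}^2\le4r_j+10b\delta\quad(1\le j\le k).
\]
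Since $k\le m$, we have $r_{k+1}\le\epsilon/2$ if $\delta$ is small enough in terms of $m,b,\epsilon$.
\end{proof}

Call an index $w$ \emph{$\delta$-full} if for every $i\in\{1,\dots,m\}$ there is a step $s\ge w$ with $i_s=i$ and $\|x_s-x_w\|+b\ell_s\le\delta$. In that case, for \emph{every} $t<w$, condition (11) holds with $y=x_w$ and some $s\ge w$.

\begin{lemma}
For every $\delta\in(0,1)$ there is $N(\delta)\ge1$ such that, if $\diam(u,v)\le2$ and $\len(u,v)\ge N(\delta)$, then some $w$ with $u\le w<v$ is $\delta$-full.
\end{lemma}

\begin{proof}
Apply Lemma 3.2 to $[u,v]$ with $\eta=\delta/(2b)$ and $\epsilon=\delta/(4bK')$. We obtain a piece $[w,w']$ with
\[
K'\diam(w,w')<\len(w,w')\le\delta/b .
\]
By the induction hypothesis it carries all $m$ labels. Each of its steps $s$ satisfies $\|x_s-x_w\|+b\ell_s\le b\len(w,w')\le\delta$.
\end{proof}

\begin{lemma}
For every $\epsilon\in(0,1)$ there is $R=R(\epsilon)\ge1/\epsilon$ with the following property. Let $u\le u'\le v'\le v$ satisfy
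\[
\diam(u,v)\le2,\quad\diam(u',v')\ge1,\quad\len(u,u')\ge2R,\quad\len(v',v)\ge2R. \tag{15}
\]
Then there are $p,q$ with $u\le p<q\le v$ and $\len(u,p)\ge R$ such that
\[
\|x_q-x_p\|\ge\frac1{8b},\qquad\sum_{j=u}^{p-1}|\langle\Delta_j,x_q-x_p\rangle|\le\epsilon\len(u,p). \tag{16}
\]
\end{lemma}

\begin{proof}
Put $a=1/(8b)$, $\delta_1=\epsilon/12$ and $N_1=N(\delta_1)$. Choose a positive $\delta_2\le\min\{\delta_1,a\}$ with $2\delta_2(N_1+2)\le a^2$, and set
\[
R=\max\{N_1+2,\ N(\delta_2),\ (16Q(\delta_1/2)+8)/\epsilon\}.
\]
By Lemma 3.3 there is a $\delta_2$-full index $q$ with $v'\le q<v$. Since $\diam(u',v')\ge1$, there is $t$ with $u'\le t\le v'$ and $\|x_t-x_q\|\ge1/2$. Let $t'<t$ be the largest index with $\len(t',t)\ge N_1$. Then $t'\ge u$, and $\len(t',t)\le N_1+2$ because the steps have length at most $2$. By Lemma 3.3 there is a $\delta_1$-full index $p$ with $t'\le p<t$. Thus $\len(p,t)\le N_1+2\le R$ and $\len(u,p)\ge R$.

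Assume that $\|x_p-x_q\|<a$. Let $r$ be the first index with $p\le r<t$ and $G_r(x_q)>2\delta_2\ell_r$, and let $r=t$ if there is none. Then
\[
\|x_r-x_q\|^2\le a^2+2\delta_2(N_1+2)\le2a^2<1/4,
\]
so $r<t$. Since $q$ is $\delta_2$-full and $q\ge t$, the second alternative in (13) gives
\[
\sum_{j=r}^{t-1}\ell_j^2\le b^2(2a+\delta_2)^2\le9b^2a^2.
\]
Summing (12) from $r$ to $t-1$, we find
\[
\|x_t-x_q\|^2\le2a^2+9b^2a^2+a^2\le12b^2a^2<1/4.
\]
This contradicts the choice of $t$ and proves the first inequality in (16).

Both $p$ and $q$ are $\delta_1$-full. Let $w$ be either of them. We have $|G_j|=2G_j^+-G_j$ and $-\sum_{j=u}^{p-1}G_j(x_w)\le\|x_u-x_w\|^2\le4$. So (12) and (14) give
\[
\sum_{j=u}^{p-1}|G_j(x_w)|\le6\delta_1\len(u,p)+8Q(\delta_1/2)+4\le\epsilon\len(u,p).
\]
By (10), $G_j(x_p)-G_j(x_q)=2\langle\Delta_j,x_q-x_p\rangle$. The second inequality in (16) follows.
\end{proof}

Let $P_E$ denote the orthogonal projection onto a linear subspace $E\subset\R^d$.

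\begin{lemma}
For all $k\in\{0,\dots,d\}$ and $\epsilon\in(0,1)$ there is $K_k(\epsilon)\ge1$ with the following property. If $\len(0,n)>K_k(\epsilon)\diam(0,n)$, then there are a piece $[u,v]$ of positive length and a $k$-dimensional subspace $E$ such that
\[
\diam(u,v)+\sum_{t=u}^{v-1}\|P_E\Delta_t\|\le\epsilon\len(u,v). \tag{17}
\]
\end{lemma}

\begin{proof}
For $k=0$ take $K_0(\epsilon)=1/\epsilon$ and the whole path. Suppose that the lemma holds for some $k<d$. Given $\epsilon$, set
\[
\epsilon'=\frac{\epsilon}{19b},\qquad R=R(\epsilon'),\qquad H=2R+4,\qquad \epsilon_1=\frac1{768bH},
\]
and $K_{k+1}(\epsilon)=K_k(\epsilon_1)$. Consider a path with $\len(0,n)>K_{k+1}(\epsilon)\diam(0,n)$. It has a piece of length $\Lambda>0$ which satisfies (17) with $\epsilon_1$ and a $k$-dimensional subspace $E$. Let $\Gamma:[0,\Lambda]\to\R^d$ be the polygonal line through the points of this piece, parametrized by arc length. Put $\psi=\|P_E\Gamma'\|$ on $[0,\Lambda]$ and $\psi=0$ elsewhere. Then $\int\psi\le\epsilon_1\Lambda$, and the image of $\Gamma$ has diameter at most $\epsilon_1\Lambda$.

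We first choose a center. The Hardy--Littlewood inequality says that the set where the centered maximal function of $\psi$ exceeds $c$ has measure at most $3c^{-1}\int\psi$. For $c=12\epsilon_1$ this is at most $\Lambda/4$. Hence there is $\tau\in[\Lambda/3,2\Lambda/3]$ such that
\[
\int_{\tau-h}^{\tau+h}\psi\le24\epsilon_1h\quad\text{for all }h>0. \tag{18}
\]

Next we choose a scale. For $0<h\le\Lambda/3$ let $\omega(h)$ be the diameter of $\Gamma([\tau-h,\tau+h])$. Then $\omega(h)\ge h$ for small $h$, whereas $\omega(\Lambda/3)\le\epsilon_1\Lambda<\Lambda/(3H)$. So for some $h=2^{-j}\Lambda/3$ with $j\ge1$ we have $\omega(h)\ge h/H$ and $\omega(2h)<2h/H$. Inequalities (17) and (18) are invariant under dilations, so we may assume that $h=H$. Then
\[
\omega(H)\ge1,\qquad\omega(2H)<2 .
\]
Every closed subinterval of $[\tau-2H,\tau+2H]$ of length $2$ contains the parameter of a vertex, since otherwise its image would be a segment of length $2$. Choose vertices $x_u,x_{u'},x_{v'},x_v$ whose parameters lie, respectively, in
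\[
[\tau-2H,\tau-2H+2],\qquad[\tau-H-2,\tau-H],
\]
\[
[\tau+H,\tau+H+2],\qquad[\tau+2H-2,\tau+2H].
\]
A polygonal line has the same diameter as its set of vertices, and $H-4=2R$. Therefore (15) holds. By (18),
\[
\sum_{t=u}^{v-1}\|P_E\Delta_t\|\le48\epsilon_1H=\frac1{16b}. \tag{19}
\]

Let $p,q$ be given by Lemma 3.4 for $\epsilon'$, and put $y=(x_q-x_p)-P_E(x_q-x_p)$. By (19), $\|P_E(x_q-x_p)\|\le1/(16b)$, so $\|y\|\ge1/(16b)$. Thus $E'=E\oplus\R y$ has dimension $k+1$, and
\[
\|P_{E'}\Delta_t\|\le\|P_E\Delta_t\|+16b|\langle\Delta_t,y\rangle|\le2\|P_E\Delta_t\|+16b|\langle\Delta_t,x_q-x_p\rangle|.
\]
Using (16), (19) and $\len(u,p)\ge R\ge1/\epsilon'$, we conclude that
\[
\diam(u,p)+\sum_{t=u}^{p-1}\|P_{E'}\Delta_t\|\le3+16b\epsilon'\len(u,p)\le19b\epsilon'\len(u,p).
\]
This is (17) for the piece $[u,p]$ and the subspace $E'$.
\end{proof}

\begin{proof}[Proof of Proposition 3.1]
For $E=\R^d$ and $\epsilon=1/2$, no piece of positive length satisfies (17). By Lemma 3.5, every path therefore satisfies $\len(0,n)\le K_d(1/2)\diam(0,n)$. This completes the induction on $m$.
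\end{proof}

\section{Proof of Theorem 2.1}

Let $w\in C$. If $i\in\phi(w)$ and $T_i(w)\ne w$, then $V(T_i(w))<V(w)$. By continuity and (A3) there are $r(w),\delta(w)\in(0,1]$ such that
\[
V(x)-V(T_i(x))\ge\delta(w)\rho(x,T_i(x)) \tag{20}
\]
whenever $x\in C\cap B(w,r(w))$, $i\in\phi(x)$ and $T_i(w)\ne w$.

By (A1), $C$ is a countable union of compact sets. So for each $n$, countably many of the open balls with center $w$ and radius $\min\{r(w),1/n\}$ cover $C$. Collecting them for all $n$, we obtain points $w_k$ and radii $r_k\le r(w_k)$, $k\ge1$, with the following property:

\medskip
(a) for all $x\in C$ and $\epsilon>0$ there is $k$ such that $\rho(x,w_k)<r_k<\epsilon$.

\medskip
Put $f_k(x)=\min\{\rho(x,w_k),r_k\}$. We claim that if $i\in\phi(x)$ and $y=T_i(x)$, then
\[
\delta(w_k)\,(f_k(y)-f_k(x))^+\le V(x)-V(y). \tag{21}
\]
The right side is nonnegative. The left side vanishes if $\rho(x,w_k)\ge r_k$. By (A2) it also vanishes if $T_i(w_k)=w_k$. In the remaining case (21) follows from (20), because $f_k$ is $1$-Lipschitz.

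Set $c_k=2^{-k-2}\delta(w_k)$ and define
\[
\sigma(x,y)=\tfrac12|V(x)-V(y)|+\sum_{k=1}^\infty c_k|f_k(x)-f_k(y)|,\qquad W=V+\sum_{k=1}^\infty c_kf_k.
\]
The series converge uniformly. Hence $\sigma$ and $W$ are continuous with respect to $\rho$, and $V\le W\le V+1$. For $y\in T(x)$, inequality (21) and the identity $|a|=2a^+-a$ give
\[
\sum_kc_k|f_k(y)-f_k(x)|\le\tfrac12(V(x)-V(y))+\sum_kc_k(f_k(x)-f_k(y)).
\]
This proves (2).

Clearly $\sigma$ is a pseudometric. Given $x$ and $\epsilon$, take $k$ as in (a). If $\sigma(x,y)<c_k(r_k-f_k(x))$, then $f_k(y)<r_k$, and so $\rho(x,y)<2\epsilon$. Thus $\sigma$ is a metric and induces the same topology as $\rho$. The function $V$ is bounded on every $\sigma$-Cauchy sequence, and its sublevel sets are compact by (A1) and (A4). Hence $\sigma$ is complete.

Summing (2) along an orbit gives $\sum_t\sigma(x_t,x_{t+1})\le W(x_0)\le V(x_0)+1$. Therefore the orbit converges, and (1) holds.

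Finally, let $M'$ be the maximum of $V$ on $C\cap B(\theta,M)$. Orbits which start in this set stay in the compact set $S=\{V\le M'\}$. By compactness there is $\delta>0$ such that $\sigma(x,y)\ge\delta$ for all $x,y\in S$ with $\rho(x,y)\ge\epsilon$. The last assertion follows with $N=(M'+1)/\delta$. \qed

\section{Proofs of Theorems 2.2 and 2.3}

\begin{proof}[Proof of Theorem 2.2]
If (ii) holds, then (i) holds with $Q(\epsilon)=K/\epsilon$. If (i) holds, then every finite piece of the orbit, labeled by the indices $i_t$, is admissible. Proposition 3.1 gives (ii) with the stated dependence of $K$.

Now let each $T_i$ have a fixed point, and put $r=\max_i\rho(x_0,\Fix(T_i))$. Choose $z_i\in\Fix(T_i)$ with $\|z_i-x_0\|\le r$. By (10) and (A2),
\[
G_t(x_0)=G_t(z_{i_t})+2\langle\Delta_t,z_{i_t}-x_0\rangle\le2r\ell_t .
\]
Hence $\|x_t-x_0\|^2\le2r\len(0,n)$ for all $t\le n$, and so $\diam(0,n)^2\le8r\len(0,n)$. By (5),
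\[
\len(0,n)^2\le8K^2r\len(0,n).
\]
Since $n$ is arbitrary, (6) follows.
\end{proof}

\begin{proof}[Proof of Theorem 2.3]
Let $t<s$ and $i_t=i_s=i$. Summing (8) from $t$ to $s-1$ and then using (9), we get
\[
\beta^{-1}\sum_{j=t}^{s-1}\ell_j^2\le V_i(x_t)-V_i(x_s)\le\langle\Delta_t,x_s-x_t\rangle+\beta\ell_t\ell_s. \tag{22}
\]
In particular the orbit is $\beta$-directed.

Let $u<v$ and $D=\diam(u,v)$. For an index $i$ which occurs among $i_u,\dots,i_{v-1}$, let $t\le s$ be its first and last occurrences, and put $S=\sum_{j=t}^{s-1}\ell_j^2$. If $t<s$, then (22) gives $S\le2\beta^2D\ell_t\le2\beta^2D\sqrt S$. So in all cases $S+\ell_s^2\le5\beta^4D^2$. These ranges $t,\dots,s$, of which there are at most $m$, cover $u,\dots,v-1$. Therefore
\[
\sum_{j=u}^{v-1}\ell_j^2\le5m\beta^4D^2 .
\]
Thus (4) holds with $Q(\epsilon)=5m\beta^4\epsilon^{-2}$, and Theorem 2.2 applies.
\end{proof}

\section{Krasnosel'ski--Mann iterations}

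Let $X$ be a normed space and let $C$ be convex. A \emph{relaxed orbit} is a sequence in $C$ satisfying
\[
x_{t+1}=(1-\lambda_t)x_t+\lambda_tT_{i_t}(x_t),\qquad i_t\in\phi(x_t),\quad\lambda_t\in[0,1]. \tag{23}
\]
For its limit $x_*$, the counterpart of (1) is
\[
i\in\phi(x_*)\ \text{ and }\ T_i(x_*)=x_*\quad\text{whenever}\quad\sum_{t:\,i_t=i}\lambda_t=\infty. \tag{24}
\]
It implies that $x_*\in F(T)$ if $\sum_t\lambda_t=\infty$.

The next two theorems are proved in Section 7. The first extends \cite[Theorem 6.2]{Z}, where the $\lambda_t$ are kept away from $0$ and $1$. For projections in $\R^d$, divergence conditions like the one in (24) go back to Aharoni and Censor \cite{AC}.

\begin{theorem}
Assume (A4) with a convex function $V$. Then $\sigma$ and $W$ in Theorem 2.1 can be chosen so that (2) holds for all $y\in(1-\lambda)x+\lambda T(x)$ and all $\lambda\in[0,1]$. The other assertions of Theorem 2.1 hold for all relaxed orbits, with (24) in place of (1).
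\end{theorem}

\begin{theorem}
Let $X=\R^d$. Theorem 2.2 holds for relaxed orbits, with (24) in place of (1).

Let $\kappa\in(0,1]$. Assume (A5), and assume that (8) also holds for $y=(1-\lambda)x+\lambda T_i(x)$ with $\lambda\in[\kappa,1]$. Then Theorem 2.3 holds for relaxed orbits with $\lambda_t\in[\kappa,1]$, with (24) in place of (1) and with $K$ depending only on $d,m$ and $\beta/\kappa$.
\end{theorem}

We now turn to applications, with $X=C=\R^d$. Let $\gamma,L>0$ and $\kappa\in(0,1]$. Let $f,f_1,\dots,f_m$ be convex functions with $L$-Lipschitz gradients. Let $g_1,\dots,g_m$ be proper lower semicontinuous convex functions, and put $g=\min_ig_i$. The set $\prox_{\gamma g}(x)$ of minimizers of $\gamma g+\frac12\|\cdot-x\|^2$ consists of the points $\prox_{\gamma g_i}(x)$ for which the minimum of $\gamma g_i+\frac12\|\cdot-x\|^2$ is smallest. This determines $\phi$ in cases (a) and (b) below, where $T_i$ is obtained from $T$ by replacing $g$ with $g_i$. The next theorem is proved in Section 8.

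\begin{theorem}
Consider a relaxed orbit in one of the following cases.

(a) Forward-backward method: $T(x)=\prox_{\gamma g}(x-\gamma\nabla f(x))$, where $\gamma L<1$, each $f+g_i$ has a minimizer, and $\lambda_t\in[\kappa,1]$.

(b) Douglas--Rachford method: $T(z)=z-x+\prox_{\gamma g}(2x-z)$ with $x=\prox_{\gamma f}(z)$, under the assumptions of (a).

(c) Gradient method for $\min_if_i$: $T_i=Id-\gamma\nabla f_i$ and $\phi(x)=\{i:f_i(x)=\min_jf_j(x)\}$, where $\gamma L\le1$, each $f_i$ has a minimizer, and $\lambda_t\in[0,1]$.

Then, for every starting point, the orbit satisfies (6), converges, and satisfies (24). The constant $K$ depends only on $d,m,\gamma L,\kappa$ in cases (a) and (b), and only on $d,m$ in case (c).
\end{theorem}

Dao and Tam \cite{DT} proved local convergence of the methods in (a) and (b). The inequality $\gamma L<1$ in (a) must be strict. Indeed, if $f(x)=x^2/2$ on $\R$, $\gamma=1$, and $g$ is the indicator function of $\{-1,1\}$, then $x_t=(-1)^t$ is an orbit.

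Case (c) includes averaged projections onto sets $A_1,\dots,A_p$, each a finite union of nonempty closed convex sets. Take $\gamma=L=1$, and let the $f_i$ be the functions $\frac1{2p}\sum_k\rho(\cdot,A_k')^2$, where $A_k'$ runs over the convex pieces of $A_k$. If the pieces are polyhedra, then each $f_i$ has a minimizer, because a convex quadratic function which is bounded below on a polyhedron attains its infimum there. Thus averaged projections onto finite unions of polyhedra always converge to a fixed point, with finite length. The coercivity assumed for this method in \cite{AL} is not needed.

\section{Proofs of Theorems 6.1 and 6.2}

Let $i\in\phi(x)$, $\lambda\in[0,1]$ and $y=(1-\lambda)x+\lambda T_i(x)$. By (A2) and the convexity of the norm,
\[
\|y-w\|\le\|x-w\|\quad\text{for all }w\in\Fix(T_i). \tag{25}
\]
Note also that if a relaxed orbit converges to $x_*$, then by (A3) every index used infinitely often belongs to $\phi(x_*)$.

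\begin{proof}[Proof of Theorem 6.1]
We have $\|x-y\|=\lambda\|x-T_i(x)\|$. By the convexity of $V$,
\[
V(x)-V(y)\ge\lambda\,(V(x)-V(T_i(x)))\ge0 .
\]
So (20) holds with $y$ in place of $T_i(x)$. Together with (25) this gives (21), and the rest of Section 4 applies unchanged.

It remains to prove (24). Suppose that the series in (24) diverges and $T_i(x_*)\ne x_*$. Since $i\in\phi(x_*)$, the numbers $V(x_t)-V(T_i(x_t))$ have a positive limit. The last displayed inequality then forces $V(x_t)\to-\infty$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem 6.2]
In the proof of (5) and (6) the operators enter only through the inequality $G_t(z_{i_t})\le0$. This now follows from (25). By (6), $\sum_t\lambda_t\|T_{i_t}(x_t)-x_t\|<\infty$, and (24) follows by continuity.

For the second assertion, let $t<s$ and $i_t=i_s=i$. By (8) and (9),
\[
\beta^{-1}\sum_{j=t}^{s-1}\ell_j^2\le\lambda_t^{-1}\langle\Delta_t,x_s-x_t\rangle+\beta(\lambda_t\lambda_s)^{-1}\ell_t\ell_s .
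\]
Multiplying by $\lambda_t$ gives the inequality between the outer terms of (22), with $\beta/\kappa$ in place of $\beta$. The rest of the proof of Theorem 2.3 uses only that inequality.
\end{proof}

\section{Proof of Theorem 6.3}

Multiplying all functions by $\gamma$, we may assume that $\gamma=1$. In each case the operators $T_i$ are nonexpansive \cite{BC}, so (A2) holds. A minimizer $x$ of $f+g_i$ is a fixed point of $T_i$ in case (a), and $x+\nabla f(x)$ is one in case (b). In case (c) the minimizers of $f_i$ are fixed points of $T_i$. As will be seen below, $\phi$ always selects the smallest of finitely many continuous functions, so (A3) holds.

\medskip
\emph{Case (c).} Let $F=\min_if_i$ and $i=i_t$. Since $\lambda_tL\le1$, the descent lemma gives
\[
F(x_{t+1})\le f_i(x_{t+1})\le F(x_t)-\tfrac12\lambda_t\|\nabla f_i(x_t)\|^2 .
\]
If $s>t$ and $i_s=i$, then $f_i(x_s)=F(x_s)\le F(x_{t+1})$. By the convexity of $f_i$,
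\[
\langle\Delta_t,x_s-x_t\rangle\ge\lambda_t(f_i(x_t)-f_i(x_s))\ge\ell_t^2/2 .
\]
This is (7). The assertion follows from (R2) and Theorem 6.2.

\medskip
\emph{Two inequalities for cases (a) and (b).} Now $L<1$. Put $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. By \cite[Theorem 18.15]{BC} and $L<1$,
\[
\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\le D_f(y,x)\le\tfrac12\|y-x\|^2. \tag{26}
\]
Define
\[
M_i(x,w)=f(w)+g_i(w)+\tfrac12\|w-x\|^2-D_f(w,x).
\]
The function $M_i(x,\cdot)$ is $1$-strongly convex, and its minimizer is $S_i(x)=\prox_{g_i}(x-\nabla f(x))$. Its minimum $U_i(x)$ is the forward-backward envelope, a known merit function for both methods \cite{TSP,TP}. It is continuous, being the sum of $f(x)-\frac12\|\nabla f(x)\|^2$ and the Moreau envelope of $g_i$ at $x-\nabla f(x)$. In case (a), $\phi(x)$ is the set of indices which minimize $U_i(x)$. In case (b) this set is $\phi(z)$, where $z=x+\nabla f(x)$.

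Let $x,y\in\R^d$, $a=y-x$ and $e=\nabla f(y)-\nabla f(x)$, so that $\|e\|\le L\|a\|$. Expanding the definitions, we find
\[
M_i(x,S_i(x))-M_i(y,S_i(x))=\langle a-e,S_i(x)-x\rangle-\tfrac12\|a\|^2+D_f(x,y).
\]
Since $U_i(y)\le M_i(y,S_i(x))$, (26) gives
\[
U_i(x)-U_i(y)\ge\langle a-e,S_i(x)-x\rangle-\tfrac12(\|a\|^2-\|e\|^2). \tag{27}
\]
Next let $w=S_i(y)$. Strong convexity gives $U_i(x)+\frac12\|w-S_i(x)\|^2\le M_i(x,w)$, and (26) gives $f(w)+g_i(w)\le M_i(y,w)=U_i(y)$. Combining these and using (26) again, we obtain
\[
\begin{split}
U_i(x)-U_i(y)\le{}&\langle S_i(x)-x,w-x\rangle-\tfrac12\|S_i(x)-x\|^2\\
&-\tfrac12\|\nabla f(w)-\nabla f(x)\|^2.
\end{split}\tag{28}
\]
We shall verify the hypotheses of the second part of Theorem 6.2 with $\beta=4(1-L)^{-2}$. It suffices to prove (8) with $j=i$, because $\phi$ selects the smallest of the functions $V_j$ chosen below.

\medskip
\emph{Case (a).} Here $T_i=S_i$, and we take $V_i=U_i$. Inequality (9) follows from (28), since $\|w-y\|=\|T_i(y)-y\|$. Let $y=x+\lambda(S_i(x)-x)$ with $\lambda\in(0,1]$. Then $S_i(x)-x=a/\lambda$ and $\langle a-e,a\rangle\ge0$. By (27),
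\[
U_i(x)-U_i(y)\ge\langle a-e,a\rangle-\tfrac12(\|a\|^2-\|e\|^2)=\tfrac12\|a-e\|^2\ge\tfrac12(1-L)^2\|a\|^2 .
\]
This proves (8).

\medskip
\emph{Case (b).} Any two points of $\R^d$ can be written as $z=x+\nabla f(x)$ and $z'=y+\nabla f(y)$, where $x=\prox_f(z)$ and $y=\prox_f(z')$. Since $2x-z=x-\nabla f(x)$, we have $T_i(z)-z=S_i(x)-x$. Take $V_i(z)=U_i(x)$.

The sum of the last two terms in (28) is at most $\langle S_i(x)-x,\nabla f(w)-\nabla f(x)\rangle$. Hence
\[
V_i(z)-V_i(z')\le\langle T_i(z)-z,\ w+\nabla f(w)-z\rangle .
\]
Moreover $\|w+\nabla f(w)-z'\|\le2\|w-y\|=2\|T_i(z')-z'\|$. This proves (9).

Finally, let $z'=z+\lambda(T_i(z)-z)$ with $\lambda\in(0,1]$. Then $z'-z=a+e$ and $S_i(x)-x=(a+e)/\lambda$. By (27),
\[
V_i(z)-V_i(z')\ge\Big(\frac1\lambda-\frac12\Big)(\|a\|^2-\|e\|^2)\ge\frac{1-L^2}{2}\|a\|^2\ge\frac{1-L}{4}\|z'-z\|^2 .
\]
This proves (8) and completes the proof. \qed

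\end{document}
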